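# Optimal On-Off Sequences for Slotted Energy Harvesting Transmitters with Processing Cost and a Temperature Limit

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a slotted energy harvesting transmitter that pays a processing cost in each active slot, has no switching cost, and must keep a single temperature variable below a limit. We determine the structure of an optimal on-off sequence, with jointly optimized powers, for every concave rate function and any number of bursts. For one energy arrival, it is an initial burst followed by a balanced (Sturmian) word. If the device starts at the limit and harvesting does not heat it, the best placement of $K$ active slots among $n$ is $\lceil in/K\rceil$, $i=1,\dots,K$, regardless of the other parameters. For multiple arrivals, two balanced words and three constant runs per epoch suffice, even when harvesting produces heat. For linear cooling and the Gaussian rate, this gives a polynomial time algorithm for each fixed number of arrivals, and we prove NP-hardness when that number is unrestricted. Finally, with linear cooling, linear leakage, no harvesting heat and a known average harvest rate, a causal policy driven by a circle rotation attains the optimal long-term throughput.

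## I. INTRODUCTION

A wireless sensor has two reasons to turn off. Its circuits consume energy whenever it is active, and it needs time to cool. The first reason concerns how many slots are used. The second concerns which slots are used, because the power that a slot can carry depends on all earlier transmissions. The designer must therefore choose among exponentially many on-off sequences, each with its own optimal powers.

The two effects are well understood separately. Offline scheduling under energy causality was solved in [1]. Processing cost leads to bursty transmission [2], and was combined with energy harvesting in [3], [4]. A peak temperature constraint was introduced in [5], and its slotted version with multiple arrivals was solved in [6]. These last two problems have no processing cost and are convex.

Our starting point is the work of Baknina, Ozel and Ulukus [7], who modeled leakage, processing cost and harvesting heat. They observed that the order of active and silent periods matters under a temperature limit, and that many such periods may be needed. They treated one arrival and at most two bursts, by searching over the switching times. To our knowledge, the general sequencing question has remained open. We answer it in the slotted model of [6], where the slot length sets the fastest allowed switching.

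First, we prove a rearrangement theorem. Any schedule that respects the temperature limit can be moved to a nearly uniform pattern of slots, provided that its powers are replaced by suitable averages of themselves. Averaging preserves the energy and cannot reduce any concave throughput. The theorem also holds for nonlinear cooling laws.

Next, we apply it to problems with a deadline. For one arrival it reduces the $2^n$ on-off patterns to $O(n^4)$, and for $N$ arrivals to $n^{O(N)}$. We also show that the problem is NP-hard when $N$ is unrestricted.

Finally, we determine the long-term throughput under temperature dependent leakage. We extend the result to identical sensors sharing channels, and give an exact condition under which the temperature limit costs nothing in the bursty regime.

Balanced sequences are known to be optimal in queue admission [8], [9], lattice gases [10], and scalar Kalman filtering with costly observations [11]. In those results the effect of an activation on the state is prescribed. Here each activation has a continuous amplitude, and a hard constraint couples all the amplitudes. Our proof borrows the idea of uncrossing a trajectory with its translates from Aubry–Mather theory [12]. Its sorting step is related to the sorted rotations of Sturmian words in [13]. Thermal scheduling of jobs with prescribed, unequal heats was shown to be NP-hard in [14]. In our hardness result the powers are free and only the energy arrivals vary over time.

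## II. MODEL AND PROBLEM FORMULATION

Slots have unit length. In slot $k$ the transmitter chooses $u_k\in\{0,1\}$ and a power $p_k\ge0$, with $p_k=0$ if $u_k=0$. It consumes energy $p_k+\epsilon_pu_k$ and sends $r(p_k)$ units of data. The function $r$ is continuous, concave and nondecreasing, with $r(0)=0$. The *Gaussian rate* is $r(p)=\frac12\log(1+p)$, with natural logarithms.

The thermal model of [5], [7], with circuit heat $c\ge0$ and $a,b>0$, is
$$\frac{dT}{dt}=ap+cu-b(T-T_e).\tag{1}$$
Let $T_c$ be the limit, $T_\delta=T_c-T_e$, and $x_k=(T(k)-T_e)/T_\delta$. The temperature is monotone within a slot, so the limit reads $x_k\le1$. Integrating (1) gives
$$x_k=f(x_{k-1})+\beta p_k+\gamma u_k,\tag{2}$$
where $f(x)=\alpha x$, $\alpha=e^{-b}$, $\beta=a(1-\alpha)/(bT_\delta)$ and $\gamma=c(1-\alpha)/(bT_\delta)$. We call this *linear cooling*.

More generally, we allow $f$ to be any increasing bijection of $[0,\infty)$ such that $f(x)<x$ for $x>0$ and
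$$f(x+\delta)\le f(x)+\delta,\qquad x,\delta\ge0.\tag{3}$$
Condition (3) says that a hotter device sheds at least as much heat. We write $f^d$ for the $d$th iterate, which also satisfies (3).

Energies $E_1,\dots,E_N$ arrive at integer times $0=s_1<\dots<s_N<s_{N+1}=n$ and are known offline. Epoch $j$ consists of slots $s_j+1,\dots,s_{j+1}$. As in [7], the transmitter selects an intake $H_j\le E_j$, which raises the temperature by $\epsilon_hH_j$, where $\epsilon_h\ge0$. Put $x_k^+=x_k+\epsilon_hH_j$ if $k=s_j$ with $j\le N$, and $x_k^+=x_k$ otherwise. For a given $x_0\in[0,1]$, the first problem is
$$\begin{aligned}
\max_{u,p,H}\quad&\sum_{k=1}^n r(p_k)\\
\text{s.t.}\quad&\sum_{k\le s_{j+1}}(p_k+\epsilon_pu_k)\le\sum_{i\le j}H_i,\quad 0\le H_j\le E_j,\quad\forall j\\
&x_k=f(x_{k-1}^+)+\beta p_k+\gamma u_k,\quad 1\le k\le n\\
&x_k^+\le1,\quad 0\le k\le n.
\end{aligned}\tag{4}$$

The second problem has no deadline. We assume linear cooling, $x_0=0$, $\epsilon_h=0$ and $\epsilon_p>0$. Energy $E_k$ arrives before slot $k$, and $\frac1n\sum_{k\le n}E_k\to\bar E<\infty$. This covers almost every realization of a stationary ergodic process with mean $\bar E$. As in [7], the battery leaks at rate $\epsilon_l(T-T_e)$. Put $\lambda=1+\epsilon_la/b$ and $\epsilon=\epsilon_p+\epsilon_lc/b$. Integrating (1) to evaluate the leakage, we obtain
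$$\begin{aligned}
\max_{u,p}\quad&\limsup_{n\to\infty}\frac1n\sum_{k=1}^nr(p_k)\\
\text{s.t.}\quad&\sum_{j\le k}(\lambda p_j+\epsilon u_j)-\frac{\epsilon_lT_\delta}{b}x_k\le\sum_{j\le k}E_j,\quad x_k\le1,\quad\forall k.
\end{aligned}\tag{5}$$

We call the binary word $u_1u_2\cdots$ the *pattern*, and write $1^m$ for a run of $m\ge0$ ones. A word is *balanced* if the numbers of ones in any two contiguous blocks of equal length differ by at most one. The finite balanced words are the blocks of Sturmian sequences [15]. We use two standard facts:

- An unbalanced word contains blocks $0w0$ and $1w1$ for some word $w$ [15, Prop. 2.1.3].
- There are $O(n^3)$ balanced words of length $n$ [16].

## III. REARRANGING THE HEAT IN ONE EPOCH

In this section we consider only the temperature. A *schedule* consists of slots $1\le t_1<\dots<t_K\le n$ and heats $q_1,\dots,q_K\ge0$. The temperature obeys $x_k=f(x_{k-1})+q_i$ if $k=t_i$, and $x_k=f(x_{k-1})$ in the other slots.

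Fix $x_0,\bar x\in[0,1]$. A schedule is *admissible* if $x_k\le1$ for all $k$ and $x_n\le\bar x$. Lowering the heats or the initial temperature preserves admissibility. Our aim is to move any admissible schedule to a nearly uniform pattern while only averaging its heats.

### A. An Extremal Schedule

Fix an admissible schedule with $K\ge2$ and heat vector $q^0$. Consider all admissible schedules whose heats satisfy $q\ge Dq^0$ entrywise for some doubly stochastic matrix $D$. They form a nonempty compact set. Choose one that maximizes $\sum_i\sqrt{q_i}$ and, subject to this, minimizes $\sum_it_i$. We work with this schedule until the end of the section.

To *equalize* two heats is to replace $(q_j,q_i)$ by $(q_j+\delta,q_i-\delta)$, where $0<\delta<q_i-q_j$. This is a doubly stochastic operation that strictly increases $\sum_i\sqrt{q_i}$. Hence:

**(E)** No admissible schedule, on any slots and in any order, has heats obtained from $q$ by equalizing two of them, raising one of them, or both.

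Put $t_0=0$, $d_i=t_i-t_{i-1}$ and $v_i=x_{t_i}$. Then $v_i=y_i+q_i$, where $y_i=f^{d_i}(v_{i-1})$.

**Lemma 1** *If $d_i\ge2$, then $x_{t_i-1}+q_i>1$. If $1\le i<K$ and $v_i<1$, then $q_{i+1}\le q_i$.*

**Proof:** If the first claim fails, apply $q_i$ one slot earlier. The limit holds in that slot, and by (3) no later temperature increases. This reduces $\sum_it_i$, a contradiction.

If the second claim fails, move a small amount $\delta$ from $q_{i+1}$ to $q_i$, as in [6, Sec. III-B]. The temperatures in slots $t_i,\dots,t_{i+1}-1$ are at most $v_i+\delta\le1$, and by (3) the later ones do not increase. This contradicts (E). ∎

Let $J=(f(1),1]$ and $\kappa=1-f(1)$. Call an index $i$ *regular* if $q_i\ge\kappa$ and either $d_i\ge2$ or $v_{i-1}\in J$.

**Lemma 2** *The regular indices form an interval $\{m+1,\dots,M\}$, possibly empty, and $d_i=1$ outside it. Every regular $i$ satisfies*
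$$f^{-1}(y_i)+q_i>1,\qquad v_i\in J.\tag{6}$$
*If $\bar x=1$, then $t_K=n$, $v_K=1$, and the interval, if nonempty, ends at $K$. If also $x_0=1$, every index is regular.*

**Proof:** Note that $f^{-1}(y_i)=x_{t_i-1}$. If $d_i\ge2$, this is at most $f(1)$. Lemma 1 then gives $q_i>\kappa$, so $i$ is regular.

For a regular $i$, the inequality in (6) follows from Lemma 1 if $d_i\ge2$, and from the definition if $d_i=1$. By (3), $v_i\ge f(x_{t_i-1}+q_i)>f(1)$.

It follows that the successor of a regular index is regular unless its heat is below $\kappa$. If $q_i<\kappa$, then $v_i<1$, so $q_{i+1}<\kappa$ by Lemma 1, and likewise for all later heats. Thus the regular indices form an interval.

Let $\bar x=1$. Then $v_K=1$, since otherwise $q_K$ could be raised. Hence $q_K\ge\kappa$, and so all heats are at least $\kappa$. In particular $v_{K-1}>0$. If $t_K<n$, postponing the last heat to slot $n$ would leave room to raise it. Thus $t_K=n$. The remaining claims follow because no heat is below $\kappa$, and $v_0\in J$ when $x_0=1$. ∎

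### B. Exchanging Two Transmissions

An *arc* $(z,z',d)$ starts at the *tail* temperature $z$, waits $d-1$ slots, and then applies the heat $z'-f^d(z)\ge0$ to reach the *head* temperature $z'$. Its *duration* is $d$. A *path* is a sequence of arcs in which each head equals the next tail. A *loop* is a cyclic sequence with the same property. We call tails and heads *vertices*. Our schedule is the path of arcs $(v_{i-1},v_i,d_i)$, followed by $n-t_K$ idle slots.

**Lemma 3** *Suppose all vertices of a loop are at most $V$. Apply its durations and heats in order, beginning at a hottest vertex, from any initial temperature at most $V$. Then the temperature never exceeds $V$.*

**Proof:** Let $V'\le V$ be the hottest vertex. Started at $V'$, the temperature never exceeds $V'$. By (3), starting at most $V-V'$ higher raises each temperature by at most $V-V'$. ∎

Suppose regular indices exist, and choose a regular $h$ with the largest $v_h$. When $\bar x=1$, take $h=K$. Call $\{m+1,\dots,h\}$ the *first side* and $\{h+1,\dots,M\}$ the *second side*.

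**Lemma 4** *If $i$ and $j$ are on the same side, then (i) $y_i<y_j$ implies $v_i\le v_j$, and (ii) $y_i\ge f(y_j)$.*

**Proof:** Suppose (i) fails, and put $\delta=y_j-y_i>0$. Replace arcs $i$ and $j$ by
$$(v_{i-1},v_j,d_i),\qquad(v_{j-1},v_i,d_j).$$
Their heats are $q_j+\delta$ and $q_i-\delta$. Since $q_j+\delta=v_j-y_i<q_i$, this is an equalization.

Suppose (ii) fails. Then $i\ne j$, and we put $\delta=f(y_j)-y_i>0$. We have $d_i\ge2$, since otherwise $v_{i-1}\in J$ and $y_i>f^2(1)\ge f(y_j)$. Replace arcs $i$ and $j$ by
$$(v_{i-1},v_j,d_i-1),\qquad(v_{j-1},v_i,d_j+1).$$
Their heats are $q_j+\delta'$ and $q_i-\delta$, where $\delta'=y_j-f^{-1}(y_i)\ge\delta$ by (3). By (6),
$$q_j+\delta\le q_j+\delta'=v_j-f^{-1}(y_i)\le1-f^{-1}(y_i)<q_i.$$
This is an equalization, possibly followed by an increase.

In both cases two heads are exchanged and the total duration is unchanged. Let $i'=\min(i,j)$ and $j'=\max(i,j)$. The arcs now form a path through $v_0,\dots,v_{i'-1},v_{j'},\dots,v_K$ and a loop through $v_{i'},\dots,v_{j'-1}$.

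Since $i$ and $j$ are on the same side, vertex $v_h$ remains on the path, and all vertices of the loop are at most $v_h$. Insert the loop at $v_h$ as in Lemma 3. It ends at a temperature at most $v_h$, so the rest of the path remains admissible. The resulting schedule has the original length and contradicts (E). ∎

The first regular tail $v_m$ may lie outside $J$. It is positive by (6), so $v_m=f^{k_0}(z)$ for some $z\in J$ and $k_0\ge0$. We regard arc $m+1$ as $(z,v_{m+1},d_{m+1}+k_0)$. This adds $k_0$ fictitious idle slots and changes neither $y_{m+1}$ nor $q_{m+1}$. All vertices of both sides now lie in $J$.

The *copy* of $(z,z',d)$ at time $t\in\mathbb Z$ has tail $(t-d,z)$ and head $(t,z')$. We compare such pairs lexicographically. A family of arcs is *ordered* if no copy has both a strictly smaller tail and a strictly larger head than another copy.

**Lemma 5** *The arcs of each side are ordered.*

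**Proof:** For $z,z'\in J$, the relation $(s,z)<(s',z')$ implies $f^{s'-s}(z)<z'$. Suppose the copy of arc $i$ at time $t$ has a smaller tail and a larger head than the copy of arc $j$ at time $t'$. Then $t\ge t'$, and cooling both tails until time $t$ gives $y_i<f^{t-t'}(y_j)$. This contradicts Lemma 4(ii) if $t>t'$, and Lemma 4(i) if $t=t'$. ∎

### C. Sorting the Transmissions

Call an integer sequence *even* if any two sums of equally many consecutive terms differ by at most one. Ordered arcs need not occur in an even sequence, since the schedule may visit the same temperature several times. The next lemma reorders them. It is purely combinatorial, and its durations may be arbitrary integers.

**Lemma 6** *Let the arcs $(z_{i-1},z_i,d_i)$, $1\le i\le R$, be ordered, with $z_R=\max_{1\le i\le R}z_i$.*

1. *The arcs can be split into loops and one path from $z_0$ to $z_R$ that begins with arc $1$. This can be done so that listing the path and then the loops, each from a suitable hottest vertex, gives an even sequence of durations.*
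2. *If $z_0=z_R$, the arcs can instead be split into loops alone. This can be done so that, with each loop listed from a suitable hottest vertex, the first $i$ durations sum to $\lceil iS/R\rceil$, where $S=\sum_jd_j$.*

**Proof:** Sort all copies by head, then by tail, then by arc index. Both heads and tails are then nondecreasing. Number the copies consecutively by $\ell\in\mathbb Z$ so that copy $\ell$ has head time $\lceil\ell/R\rceil$. Translation by one slot adds $R$ to the number, so arcs correspond to residues modulo $R$. Copy $0$ has head $(0,z_R)$.

We first record an observation. Let $P\subseteq\mathbb Z$ be nonempty with $P+R=P$. Let $G$ be an increasing bijection of $P$ that commutes with adding $R$. List $P$ increasingly as $(\pi_k)$, where $\pi_0$ is its largest nonpositive element. If $P$ has $\nu$ residues, then $\pi_k$ has head time $\lceil k/\nu\rceil$. Also $G(\pi_k)=\pi_{k+\tau}$ for some integer $\tau$.

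Put $g=\gcd(\tau,\nu)$. Each cycle of $G$ modulo $R$ has length $\nu/g$ and contains exactly one $\pi_k$ with $-g<k\le0$. Call it the *leader*. It is the largest representative of its cycle in $(-R,0]$, so it has the hottest head. Since $i\tau$ and $\nu$ are multiples of $g$, the $i$th successor of any leader has head time
$$\lceil(k+i\tau)/\nu\rceil=\lceil i\tau/\nu\rceil.\tag{7}$$

*Part 2.* The heads and the tails form the same multiset. Hence there is $\tau$ such that the tail of $\ell+\tau$ equals the head of $\ell$ for all $\ell$. Summing the durations $\lceil(\ell+\tau)/R\rceil-\lceil\ell/R\rceil$ over one period gives $\tau=S$. Apply the observation with $P=\mathbb Z$ and $G(\ell)=\ell+S$. The cycles are loops with $R/g$ arcs and duration $S/g$. Start each loop at the head of its leader. Then (7) proves the claim.

*Part 1.* We may assume $R\ge2$. Let $\ell_0$ be a copy of arc $1$. The heads of copies outside $R\mathbb Z$ and the tails of copies outside $\ell_0+R\mathbb Z$ both form the multiset $\mathbb Z\times\{z_1,\dots,z_{R-1}\}$. Matching equal points in order gives an increasing bijection
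$$G:\mathbb Z\setminus R\mathbb Z\to\mathbb Z\setminus(\ell_0+R\mathbb Z).$$
It commutes with adding $R$, and the tail of $G(\ell)$ is the head of $\ell$. Modulo $R$, it consists of one chain from $\ell_0$ to $0$ and some cycles. These are our path and loops.

Extend $G$ by $G(tR)=G(tR-1)$. The extended map is nondecreasing, and the tail *time* of $G(\ell)$ still equals the head time of $\ell$.

The durations along any orbit of $G$ are even. To see this, take two segments with equally many arcs and total durations $S_1,S_2$. Translate the second so that its first tail time is one more than that of the first. Its first copy then has the larger number. By monotonicity of $G$, it ends no earlier than the first segment. Hence $S_1\le S_2+1$, and symmetrically $S_2\le S_1+1$.

Let $P$ be the set of integers whose residues are periodic under the extended map. Then $G$ is an increasing bijection of $P$, and our loops are among its cycles. By (7), all cycles, started at the heads of their leaders, have the same duration sequence $\Delta$.

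If the residue $-1$ is on the chain, then $0$ is periodic and $\pi_0=0$. Otherwise $-1$ is on a loop, $0$ is not periodic, and $\pi_0=-1$. In both cases $G(0)=G(\pi_0)$. Thus the orbit of $\ell_0$ has the durations of the path followed by $\Delta,\Delta,\dots$. The required list is a prefix of this even sequence. ∎

### D. The Rearrangement Theorem

**Theorem 1** *Let an admissible schedule have $K\ge1$ heats $q^0$. There is a doubly stochastic matrix $D$ such that the heats $Dq^0$ are admissible on a pattern of the following form, where $w,w'$ are balanced words, possibly empty:*

1. *In general, $1^m\,w\,w'\,1^{m'}0^{m''}$.*
2. *If $\bar x=1$, then $1^m\,w$.*
3. *If $x_0=\bar x=1$, the pattern with active slots $\lceil in/K\rceil$, $1\le i\le K$.*

**Proof:** For $K=1$ the pattern is already balanced, and in case 3 the heat can be postponed to slot $n$. Let $K\ge2$. It suffices to place a permutation of the extremal heats on the stated pattern, since these can then be lowered to a doubly stochastic image of $q^0$.

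If no index is regular, the pattern is $1^K0^{n-K}$. This has the forms in cases 1 and 2, and by Lemma 2 it does not arise in case 3.

Otherwise, apply Lemma 6(1) to the first side. We obtain a path that begins with arc $m+1$ and ends at $v_h$, followed by loops.

If the second side is nonempty, reverse it by replacing each $(z,z',d)$ with $(z',z,-d)$. The reversed arcs are ordered and end at the hottest vertex $v_h$. Apply Lemma 6(1) and reverse the result. We obtain loops followed by a path from $v_h$ to $v_M$.

Run the first $m$ transmissions, then these two lists, then the last $K-M$ transmissions and the final idle slots. The first path reaches $v_h$. The loops keep the temperature at most $v_h$ by Lemma 3. By monotonicity, the remaining part is admissible.

Each list has even durations $d'_1,d'_2,\dots$. We claim that the word $1\,0^{d'_1-1}1\,0^{d'_2-1}1\cdots$, which ends in a one, is balanced. Otherwise it contains $1w1$ and $0w0$, where $w$ has $i-1$ ones for some $i\ge1$. The first block gives $i$ consecutive durations with sum $|w|+1$. The second gives $i$ consecutive durations with sum at least $|w|+3$, a contradiction. Deleting the initial one and any fictitious idle slots preserves balance. This proves case 1.

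If $\bar x=1$, Lemma 2 gives $h=M=K$ and $t_K=n$, which proves case 2. If also $x_0=1$, then $m=0$ and $v_0=v_K=1$. Case 3 follows from Lemmas 6(2) and 3. ∎

## IV. FINITE DEADLINE: PROBLEM IN (4)

The heat of an active slot is $\beta p+\gamma$. Applying $D$ to the heats therefore amounts to applying $D$ to the powers of the active slots. The number of active slots is unchanged, and by Jensen's inequality
$$\sum_i(Dp)_i=\sum_ip_i,\qquad\sum_ir((Dp)_i)\ge\sum_ir(p_i).\tag{8}$$
An optimal policy for (4) exists by compactness.

### A. Single Energy Arrival

**Theorem 2** *If $N=1$, problem (4) has an optimal policy with pattern $1^mw$, where $w$ is balanced. If also $x_0=1$ and $\epsilon_h=0$, then for every feasible $K\ge1$ the slots $\lceil in/K\rceil$ are optimal among all patterns with $K$ active slots.*

**Proof:** Take any feasible policy with at least one active slot and keep its intake. Apply Theorem 1 with initial temperature $x_0^+$ and $\bar x=1$. By (8), the new policy uses the same energy and sends at least as much data. ∎

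A bound on the number of bursts can be very costly. Under linear cooling with $1-\alpha<\gamma<1$, every burst has bounded length and power. Any fixed number of bursts then gives bounded throughput. With energy proportional to $n$, widely spaced transmissions give throughput proportional to $n$.

The next lemma shows that every pattern $\lceil in/K\rceil$ is needed.

**Lemma 7** *Assume linear cooling, the Gaussian rate, $N=1$, $x_0=1$, $\epsilon_h=0$ and $\epsilon_p>0$. Let $p^*$ be the unique maximizer of $r(p)/(p+\epsilon_p)$, and let $1\le K\le n$. If $E_1=K(p^*+\epsilon_p)$ and*
$$\beta p^*+\gamma=q^*:=\Big(\sum_{j\ge0}\alpha^{\lfloor jn/K\rfloor}\Big)^{-1},$$
*then $t_i=\lceil in/K\rceil$ is the only optimal pattern.*

**Proof:** The energy constraint bounds the throughput by $Kr(p^*)$. Equality requires exactly $K$ slots of power $p^*$.

Extend $t_i$ to all $i\in\mathbb Z$ and apply the heat $q^*$ at every $t_i$. The temperature at $t_i$ is $q^*\sum_{j\ge0}\alpha^{t_i-t_{i-j}}$, and $t_i-t_{i-j}\in\{\lfloor jn/K\rfloor,\lceil jn/K\rceil\}$. This temperature is at most $1$, with equality for $i=0$ and $i=K$. Thus the pattern attains the bound. Moreover,
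$$x_{t_i-1}+q^*=q^*\Big(1+\sum_{j\ge1}\alpha^{t_i-t_{i-j}-1}\Big)>1,$$
where strictness comes from $j=K$. So the $i$th heat cannot be applied before $t_i$ if the earlier heats are applied no earlier than in our pattern. By induction, every feasible placement satisfies $t'_i\ge t_i$ for all $i$. Any strict inequality would give $x_n>1$. ∎

### B. Multiple Energy Arrivals

**Theorem 3** *Problem (4) has an optimal policy whose pattern in each epoch is $1^mww'1^{m'}0^{m''}$, with $w,w'$ balanced. For linear cooling, the Gaussian rate and rational data, a feasible policy within $2^{-L}$ of the optimum can be found in time $n^{O(N)}$ times a polynomial in $L$ and the input length. For $N=1$, it suffices to solve $O(n^4)$ convex programs.*

**Proof:** Take an optimal policy and keep its intakes. In each epoch $j$ with an active slot, apply Theorem 1 with the original initial temperature $x_{s_j}^+$ and with $\bar x=x_{s_{j+1}}$. By induction on $j$, each epoch starts no hotter than before, so all temperature constraints hold. By (8), each epoch uses the same energy and sends at least as much data.

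There are $n^{O(N)}$ patterns of this form, and $O(n^4)$ of the form $1^mw$. Balanced words can be listed by extending them one letter at a time, since their prefixes are balanced. For a fixed pattern, (4) maximizes a concave, Lipschitz, efficiently computable function over a rational polytope. The ellipsoid method does this to accuracy $2^{-L}$ in polynomial time [17]. ∎

### C. Unrestricted Number of Arrivals

We now show that, unless P = NP, the running time in Theorem 3 cannot be made polynomial in $N$ as well.

**Theorem 4** *Computing the optimal value of (4) to within $2^{-L}$, with $L$ given in unary, is NP-hard. This holds for linear cooling, the Gaussian rate, $x_0=\gamma=\epsilon_h=0$, and one arrival before each slot.*

**Proof:** Given positive integers $a_1,\dots,a_R$, a target $A\le\sum_ia_i$ and a number $k_0\le R$, it is NP-hard to decide whether some $k_0$ of the integers sum to $A$ [18]. Put
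$$\delta=\frac1{10\sum_ia_i},\qquad\sigma_i=1+a_i\delta\in[1,1.1],\qquad W=k_0+A\delta.$$
Write $\sigma(I)=\sum_{i\in I}\sigma_i$. The answer is yes exactly when $\sigma(I)=W$ for some $I$. Otherwise $|\sigma(I)-W|\ge\delta$ for all $I$.

Let $n=2R$, $e_{2i-1}=\sigma_i$ and $e_{2i}=50/\sigma_i-30\in[15,20]$. Put $S=\sum_ke_k$ and $S'=\sum_k(n-k)e_k$. Let $\theta=\delta/1000$, $\xi=\delta/(C_1n^3)$ and $\eta=\xi^2$, where $C_1$ is a sufficiently large absolute integer. The instance is
$$E_k=\eta e_k,\quad\epsilon_p=50\eta^2,\quad\alpha=1-\xi,\quad\frac1{\beta\eta}=S-\xi S'+\xi(W+\theta).$$
We may take full intake. For a policy satisfying energy causality, let $\eta z_k$ be the consumption in slot $k$ and $\eta B_k\ge0$ the battery level after it. Define
$$B=\sum_{k=1}^nB_k,\qquad C=\sum_k(100u_k+z_k^2),\qquad C_0=\sum_k(100+e_k^2).$$
Let $I$ be the set of $i$ for which $(u_{2i-1},u_{2i})=(0,1)$. We claim that
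$$C+60B-C_0\ge B-\sigma(I)\ge0.\tag{9}$$

Consider one pair of slots, with scaled arrivals $\sigma,e$ and successive scaled battery levels $b_0,b_1,b_2$. Its consumptions are $\sigma+b_0-b_1$ and $e+b_1-b_2$. Let $\Gamma$ be its contribution to the left side of (9). There are three cases. In the first two we bound the squares below by tangent lines.

- If both slots are active, then $\Gamma\ge2\sigma(b_0-b_1)+2e(b_1-b_2)+60(b_1+b_2)\ge b_1+b_2$.
- If only the second is active, then $b_1=\sigma+b_0$. Since $2\sigma e+60\sigma=100$, we get $\Gamma\ge2(e+\sigma)(b_0-b_2)+60(b_0+b_2)\ge b_0+b_2=b_1+b_2-\sigma$.
- If the second is idle, then $b_2\ge15$ and $\Gamma\ge60(b_1+b_2)-602\ge b_1+b_2$.

Each final lower bound is nonnegative, and summing them proves (9).

Now use $p_k=\eta z_k-50\eta^2u_k$ and $S=O(n)$. Expanding the logarithm and $\alpha^{n-k}$ gives, with absolute implied constants,
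$$\Lambda:=\frac2{\eta^2}\Big(\eta S-\sum_k\log(1+p_k)\Big)=C+\frac{2B_n}\eta+O(n^3\eta),\tag{10}$$
$$\frac{x_n}{\beta\eta}=S-B_n-\xi S'+\xi(B-B_n)+O(n^3\xi^2).\tag{11}$$
For $k<n$, we have $x_k/(\beta\eta)\le S-15<S-\xi S'$. Thus only the last temperature constraint matters. Put $C^*=C_0-60W$.

Suppose $\sigma(I)=W$. Spend every arrival at once, except that for $i\in I$ slot $2i-1$ is idle and its energy is spent in slot $2i$. Then $B_n=0$, $B=W$ and $C=C^*$. By (10) and (11), this policy is feasible and has $\Lambda\le C^*+\theta$.

Conversely, suppose a feasible policy has $\Lambda\le C^*+\delta/2$. By (10), $B_n=O(n\eta)$ and $C\le C^*+\delta/2+\theta$. By (11), $B\le W+2\theta$. Then (9) gives
$$-2\theta\le W-\sigma(I)\le\frac\delta2+\theta+59(B-W)<\delta.$$
Hence $\sigma(I)=W$.

An approximation of the throughput to within $\eta^2\delta/100$ therefore decides the instance. All numbers used have polynomial bit length. ∎

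## V. LONG-TERM THROUGHPUT WITH LEAKAGE: PROBLEM IN (5)

Write $\{\cdot\}$ for the fractional part. A *rotation plan* has a duty cycle $\rho\in[0,1]$, a phase $\phi$, and a measurable profile $p:[0,1)\to[0,\infty)$ that vanishes outside $[0,\rho)$. It is active in slot $k$ when $\{\phi+k\rho\}<\rho$, and then uses the power $p(\{\phi+k\rho\})$. With $q=\beta p+\gamma\mathbf 1_{[0,\rho)}$, define
$$\begin{aligned}
\Psi(\rho)=\sup_p\quad&\int_0^1r(p(\phi))\,d\phi\\
\text{s.t.}\quad&\lambda\int_0^1p(\phi)\,d\phi+\epsilon\rho\le\bar E\\
&\sum_{j\ge0}\alpha^jq(\{\phi-j\rho\})\le1\quad\text{for almost every }\phi.
\end{aligned}\tag{12}$$
For fixed $\rho$ this is a convex problem. We set $\Psi(\rho)=-\infty$ if it is infeasible.

Every feasible profile yields a plan that respects the temperature limit, has average cost $\lambda p_k+\epsilon u_k$ at most $\bar E$, and has average rate at least $\int r(p)$. For irrational $\rho$ this holds for almost every phase, by the ergodic theorem. For rational $\rho$ with denominator $n_0$, first average $p$ on each interval $[j/n_0,(j+1)/n_0)$. This preserves the constraints and does not reduce the objective, and then every phase works.

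**Lemma 8** *Consider finite policies of lengths $n\to\infty$, started at $x_0=0$. Suppose their peak temperatures are at most $1+o(1)$, their average costs are at most $\bar E+o(1)$, and their duty cycles tend to $\rho$. Then some feasible profile in (12) has value at least the upper limit of their average rates.*

**Proof:** Pass to a subsequence that attains the upper limit. Append $\lceil\sqrt n\rceil$ idle slots to each policy and repeat it periodically. Let $n'$ be the period and $K$ the number of active slots in it. The case $K=0$ is trivial. The averages change by $o(1)$, and the periodic temperature has peak $V_n\le1+o(1)$.

Start a period at a hottest instant and apply Theorem 1(3), with the limit scaled to $V_n$. If $V_n=0$, all heats vanish and can be moved freely. We obtain a periodic policy with active slots $\lceil in'/K\rceil$ and peak at most $V_n$. By (8), it has the same cost and no smaller rate.

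Let $\rho_n=K/n'$ have denominator $n_0$ in lowest terms. Slot $k$ is active exactly when $\{k\rho_n\}<\rho_n$, so the pattern has period $n_0$. Averaging over shifts by multiples of $n_0$ gives the powers this period too. It preserves the constraints and does not reduce the rate. Define a profile $P_n$ equal to $p_k$ on $[\{k\rho_n\},\{k\rho_n\}+1/n_0)$. It satisfies the constraints of (12) for $\rho_n$, up to $o(1)$.

The profiles are uniformly bounded, so a subsequence converges weakly in $L^2$ to some $p\ge0$ that vanishes outside $[0,\rho)$. Translations are strongly continuous in $L^2$, and the series in (12) converges uniformly. Hence the constraints pass to the limit. On uniformly bounded profiles, $\int r(p)$ is concave and continuous, so it is weakly upper semicontinuous. ∎

**Theorem 5** *The function $\Psi$ is concave, and the optimal value of (5) is $\max_{0\le\rho\le1}\Psi(\rho)$. It is attained by a causal policy whose only advance information about the arrivals is $\bar E$. This policy follows a rotation plan except on a set of slots of density zero.*

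**Proof:** Applying Lemma 8 to long prefixes of rotation plans shows that the supremum in (12) is attained when (12) is feasible, and that $\Psi$ is upper semicontinuous. Applying it to two prefixes separated by $\lceil\sqrt n\rceil$ idle slots shows that $\Psi$ is concave. Since $\Psi(0)=0$, the maximum exists.

The term involving $x_k$ in the energy constraint of (5) is bounded. Lemma 8 therefore applies to prefixes of any feasible policy, along any subsequence with convergent duty cycles. This proves the upper bound.

For achievability we use the best-effort rule of [19]. Follow an optimal plan, but skip a transmission if it would violate
$$\sum_{j\le k}(\lambda p_j+\epsilon u_j)\le\sum_{j\le k}E_j.$$
Skipping only lowers the temperature, so the policy is feasible. At a skipped slot $k$, the cost already incurred is at least $k\bar E-o(k)$, while the planned cost is at most $k\bar E+o(k)$. Each skipped slot has planned cost at least $\epsilon>0$. Thus only $o(k)$ slots have been skipped. The rate per slot is bounded, so the average rate is unchanged. ∎

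The same plans can be interleaved among several sensors without loss.

**Corollary 1** *Suppose $U$ identical sensors have separate batteries and temperatures, each with average harvest $\bar E$. At most $U_0\le U$ may be active in a slot, on orthogonal channels. The optimal long-term sum throughput is $U\max_{\rho\le U_0/U}\Psi(\rho)$.*

**Proof:** Along a subsequence that attains the upper limit of the sum rate, we may assume that the duty cycles converge to values $\rho_i$ with $\sum_i\rho_i\le U_0$. Lemma 8 and concavity give the upper bound. To attain it, use one optimal profile with phases $\phi+i/U$, where $\phi$ is chosen so that all $U$ phases work. An interval of length $\rho$ that is closed on the left and open on the right contains at most $\lceil U\rho\rceil\le U_0$ of these equally spaced points. ∎

Finally, take the Gaussian rate and let $p^*$ maximize $r(p)/(\lambda p+\epsilon)$. This is the energy-efficient power of [2], adjusted for leakage. Suppose $0<\rho^*:=\bar E/(\lambda p^*+\epsilon)\le1$. The energy budget in (12) then bounds the throughput by $\rho^*r(p^*)$.

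**Corollary 2** *The optimal value of (5) equals $\rho^*r(p^*)$ if and only if*
$$(\beta p^*+\gamma)\,F(\rho^*)\le1,\qquad F(\rho)=\sum_{j\ge0}\alpha^{\lfloor j/\rho\rfloor}.$$

**Proof:** A profile attains the energy bound exactly when $\rho=\rho^*$ and $p=p^*$ almost everywhere on $[0,\rho^*)$. At an active phase $\phi$, its temperature is
$$(\beta p^*+\gamma)\sum_{j\ge0}\alpha^{\lfloor(\phi+j)/\rho^*\rfloor}.$$
This is nonincreasing in $\phi$ and right-continuous at zero. Idle slots only cool the device. Hence the essential supremum of the temperature is $(\beta p^*+\gamma)F(\rho^*)$, and Theorem 5 gives the claim. ∎

The function $F$ jumps at every rational in $(0,1)$. Series of this type are known from the devil's staircases of contracted rotations [20].

## VI. NUMERICAL RESULTS

We evaluate the closed forms above for $\alpha=1/2$ and the Gaussian rate.

First, take $\epsilon_p=1$, $n=13$ and $K=5$ in Lemma 7. Then $p^*=e-1$, $E_1=5e$ and $q^*=8191/10568$. The only optimal pattern is
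$$0\,0\,1\,0\,0\,1\,0\,1\,0\,0\,1\,0\,1.$$
It has five bursts and delivers $2.5$ nats. Grouping the same five transmissions into one burst, repeated every 13 slots, would give a peak of $1984/1321\approx1.50$ times the allowed temperature rise.

Next, the threshold function of Corollary 2 takes the following values.

| $\rho$ | $1/3$ | $\rho\downarrow1/3$ | $3/8$ | $5/13$ | $2/5$ | $1/2$ |
|---|---|---|---|---|---|---|
| $F(\rho)$ | $8/7$ | $9/7$ | $328/255$ | $10568/8191$ | $40/31$ | $4/3$ |

Thus, whenever the heat $\beta p^*+\gamma$ lies in $[7/9,7/8]$, the temperature limit costs no throughput exactly for $\rho^*\le1/3$.

## VII. CONCLUSION

We determined the structure of optimal on-off sequences under a processing cost and a temperature limit, with no restriction on the number of bursts. Apart from constant runs at the ends of an epoch, one balanced word suffices for a single arrival, and two per epoch suffice in general. The results assume slotted time, one thermal state and no wake-up cost, and they include leakage only in the long-term problem. Whether Theorem 1 extends to devices with several thermal time constants remains open.

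## REFERENCES

[1] J. Yang and S. Ulukus, "Optimal packet scheduling in an energy harvesting communication system," *IEEE Trans. Commun.*, 2012.

[2] P. Youssef-Massaad, L. Zheng, and M. Médard, "Bursty transmission and glue pouring: On wireless channels with overhead costs," *IEEE Trans. Wireless Commun.*, 2008.

[3] J. Xu and R. Zhang, "Throughput optimal policies for energy harvesting wireless transmitters with non-ideal circuit power," *IEEE J. Sel. Areas Commun.*, 2014.

[4] O. Orhan, D. Gündüz, and E. Erkip, "Energy harvesting broadband communication systems with processing energy cost," *IEEE Trans. Wireless Commun.*, 2014.

[5] O. Ozel, S. Ulukus, and P. Grover, "Energy harvesting transmitters that heat up: Throughput maximization under temperature constraints," *IEEE Trans. Wireless Commun.*, 2016. arXiv:1509.00836.

[6] A. Baknina, O. Ozel, and S. Ulukus, "Energy harvesting communications under explicit and implicit temperature constraints," *IEEE Trans. Wireless Commun.*, 2018. arXiv:1709.03488.

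[7] A. Baknina, O. Ozel, and S. Ulukus, "Energy harvesting communications under temperature constraints," in *Information Theory and Applications Workshop*, 2016.

[8] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, 1985.

[9] E. Altman, B. Gaujal, and A. Hordijk, "Multimodularity, convexity, and optimization properties," *Math. Oper. Res.*, 2000.

[10] J. Hubbard, "Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts," *Phys. Rev. B*, 1978.

[11] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," *J. Mach. Learn. Res.*, 2019. arXiv:1703.10010.

[12] S. Aubry and P. Y. Le Daeron, "The discrete Frenkel–Kontorova model and its extensions I," *Physica D*, 1983.

[13] S. Mantaci, A. Restivo, and M. Sciortino, "Burrows–Wheeler transform and Sturmian words," *Inf. Process. Lett.*, 2003.

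[14] M. Chrobak, C. Dürr, M. Hurand, and J. Robert, "Algorithms for temperature-aware task scheduling in microprocessor systems," arXiv:0801.4238, 2008.

[15] M. Lothaire, *Algebraic Combinatorics on Words*. Cambridge University Press, 2002, ch. 2.

[16] F. Mignosi, "On the number of factors of Sturmian words," *Theoret. Comput. Sci.*, 1991.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[19] O. Ozel and S. Ulukus, "Achieving AWGN capacity under stochastic energy harvesting," *IEEE Trans. Inf. Theory*, 2012.

[20] M. Laurent and A. Nogueira, "Rotation number of contracted rotations," *J. Mod. Dyn.*, 2018.
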